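\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[english]{babel}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\usepackage{booktabs}
\usepackage{microtype}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\Et}{\mathbb{E}[\theta]}
\newcommand{\eout}{e_{\mathrm{out}}}
\newcommand{\tb}{\bar{\theta}}
\newcommand{\K}{\mathcal{K}}

\title{\textbf{Letting the Web Lie Fallow\\ \large The Steady-State Frontier of the Crawlable Commons\\ under Time-Varying Extraction}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Peyronnet models the crawlable web as a commons eroded by generative search. At a constant extraction rate, the best publishers opt out first, the corpus dies beyond an erosion threshold, and the social optimum lies below that threshold. We ask what remains true when a single engine commits to a rate that varies over time. The rate is the same for all publishers, who are patient, foresee it, and pay a common cost to open or close their sites.

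We prove that alternating between no extraction and full extraction can reverse adverse selection: the best publishers keep contributing while worse ones stay out. We then prove a lower bound on the extraction needed to keep publishers out. It holds for every schedule and matches the construction. In the limit of a small switching cost, this gives the exact frontier between mean extraction, volume and quality in steady state.

The gap with constant rates can be as large as the scales allow. For every small $\varepsilon>0$ we build an instance, satisfying the assumptions of the original model, in which every constant rate above $\varepsilon$ destroys the corpus and none sustains a quality above $\varepsilon$. For every small enough positive switching cost, a schedule of mean rate $1-\varepsilon$ sustains both volume and quality above $1-\varepsilon$. The threshold and welfare results fail for schedules even without a switching cost, and we give their exact replacements in that case.
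\end{abstract}

\section{Introduction}\label{sec:intro}

A generative search engine (GSE) answers from pages that its users no longer visit. Publishers lose the revenue of these visits, and some of them close their sites to the crawler. Peyronnet \cite{peyronnet} turns this into a model of a renewable resource, the crawlable commons, driven by an extraction rate $e\in[0,1]$.

Three conclusions of that model concern us. Extraction can only lower the quality of the corpus, because the best publishers are the first to close. The corpus goes extinct once $e$ reaches an erosion threshold $e^*$. A planner chooses a rate below $e^*$. All three are proved for a rate that never changes.

An engine is free to change its rate. It can show direct answers at some times and plain links at others. In this paper we determine how far the three conclusions extend to such schedules. We keep the equations of \cite{peyronnet} and let each round trip between open and closed cost a publisher $s\ge0$. The original model is the case $s=0$, and $s$ has no effect at constant rates.

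Our construction is a \emph{rotation}: a fallow with $e=0$, then a harvest with $e=1$, repeated. All content is produced during fallows, so only the publishers open during fallows matter. When $s>0$, a closed publisher comes back for a fallow only if its extra revenue repays $s$. This revenue grows with quality. A short fallow therefore brings back the best publishers and leaves out the mediocre ones, although the engine pays nobody and never looks at quality.

Our main result is that mixtures of rotations are unbeatable in steady state. The difficulty is that a general schedule can mix many time scales, and the publishers open at a given instant need not form an interval. We handle all schedules with one inequality: on average, the engine must extract at least the rate tolerated by the most tolerant publisher it is keeping out.

Section~\ref{sec:related} discusses earlier work and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:rotation} and~\ref{sec:price} give the construction and the lower bound. Section~\ref{sec:critical} derives the frontier, the threshold for schedules, the condition for reversing dilution, the welfare bound and the extreme example. Section~\ref{sec:mechanism} looks at rotation as a survival mechanism.

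\section{Related work}\label{sec:related}

Four lines of work bear on our question.

\medskip
\emph{\bf The crawlable commons.} The closest work is \cite{peyronnet}, from which we take the model. Its theorems are stated for constant rates, and we do not dispute them. Other recent papers study the learning dynamics of publishers facing a GSE \cite{dekel} and a marketplace that pays publishers for AI answers \cite{mobius}. Our only instrument is the timing of extraction.

\medskip
\emph{\bf Pulse harvesting.} It is classical that nonconvexities can make pulsed harvesting of a renewable resource better than steady harvesting \cite{clark,lewis,erdlenbruch}. Our results for $s=0$ are an instance of this idea, with opting out as the nonconvexity. The proof of Theorem~\ref{thm:welfare} uses the integration argument behind most rapid approach paths \cite{spence}, and Lemma~\ref{lem:averaging} is a simple case of averaging \cite{sanders}.

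\medskip
\emph{\bf Screening by frictions.} A seller can sort buyers through price dispersion \cite{salop} or price cycles \cite{conlisk}, and a costly ordeal can sort the recipients of a transfer \cite{nichols}. Sunk costs of entry and exit create inertia \cite{dixit}. A rotation uses the switching cost as an ordeal whose reward is set by the length of the fallow.

\medskip
\emph{\bf Total variation.} A publisher's problem is a one-dimensional minimization with a perimeter penalty. Comparing minimizers with their unions and intersections is a standard technique there, used to show that minimizers are nested \cite{chambolle}. We borrow it for Theorem~\ref{thm:price}. In our setting the perimeter weight varies with the publisher, and the minimizers are not nested.

\medskip
To our knowledge, the reversal of selection in the commons, the lower bound and the resulting frontier are new.

\section{The crawlable commons with schedules}\label{sec:model}

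\subsection{Constant rates}

We first recall the model of \cite{peyronnet}, with the capacity of the corpus normalized to $1$. Publishers have a quality $\theta\in[0,1]$ with a continuous, strictly positive density $f$. For a set $O$ of qualities with positive mass, write
\[
F(O)=\int_O f(\theta)\,d\theta,\qquad \mu(O)=\int_O\theta f(\theta)\,d\theta,\qquad q(O)=\frac{\mu(O)}{F(O)}.
\]
An open publisher earns $r(1-e)\theta$ and a closed one earns $\omega\theta-\kappa$, where $0<\kappa<\omega<r$. For $\theta>0$, the advantage of being open is
\begin{equation}\label{eq:advantage}
\kappa+\theta\bigl(r(1-e)-\omega\bigr)=r\theta\,(e_\theta-e),\qquad e_\theta:=1-\frac{\omega}{r}+\frac{\kappa}{r\theta}.
\end{equation}
We call $e_\theta$ the \emph{tolerance} of the publisher. It decreases with $\theta$. It equals $1$ at $\theta_0:=\kappa/\omega$, and $\eout:=1-(\omega-\kappa)/r$ at $\theta=1$. At rate $e$ the open publishers form the interval $[0,\tb(e)]$, where $\tb=1$ on $[0,\eout]$ and $\tb(e_\theta)=\theta$ for $\theta\in[\theta_0,1]$. Their average quality is $\bar Q(e)=q([0,\tb(e)])\le\Et$.

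The renewal coefficient is $n(e)=\pi r(1-e)\,\mu([0,\tb(e)])$, with $\pi>0$. The depreciation rate is $\lambda(e)=\lambda(0)+\delta e$, with $\lambda(0)>0$, $\delta>0$ and $\lambda(1)<1$. We assume $n(0)>\lambda(0)$ throughout. The erosion threshold $e^*$ is the unique solution of $n(e)=\lambda(e)$. By \cite[Proposition~1]{peyronnet}, the long-run value of the commons, quality times volume, is
\[
\Phi(e)=\bar Q(e)\Bigl(1-\frac{\lambda(e)}{n(e)}\Bigr)\ \text{ for } e<e^*,\qquad \Phi(e)=0\ \text{ for } e\ge e^*.
\]
The welfare theorem of \cite{peyronnet} also assumes \emph{regularity}: $\Phi$ is concave on $[0,e^*]$, and differentiable except for a possible drop in slope at $\eout$. We do not need regularity, but our extreme example satisfies it.

\subsection{Agents}

The engine commits to a \emph{schedule}, a measurable function $e:\mathbb R_+\to[0,1]$. Its \emph{mean rate} is the limit of $\frac1T\int_0^Te(t)\,dt$, when this limit exists.

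Each publisher chooses a \emph{plan}, a right-continuous function $\chi:\mathbb R_+\to\{0,1\}$ with finitely many jumps on bounded intervals. The value $1$ means closed. The initial state is chosen freely.

\begin{assumption}[patient publishers]\label{ass:patient}
Each jump of a plan costs $s/2$, whatever the quality. For $s>0$, each publisher follows an \emph{optimal} plan: no change confined to a bounded time interval increases its revenue net of switching costs. For $s=0$, the open publishers at time $t$ are $[0,\tb(e(t))]$, as in \cite{peyronnet}.
\end{assumption}

A \emph{response} is a choice of this behavior for every $\theta$, jointly measurable in $(\theta,t)$. We write $O_t$ for the set of publishers open at time $t$. Our results hold for every response, so ties may be broken arbitrarily.

\begin{lemma}[responses]\label{lem:response}
Let $s>0$.
\begin{itemize}
\item[(a)] Every piecewise constant schedule has a response.
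\item[(b)] Under every schedule, publishers of quality below $\theta_0$ are always open. Under a constant rate $e$, $O_t=[0,\tb(e)]$ up to the indifferent quality.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Cut time into a locally finite sequence of bounded steps on which $e$ is constant. If a plan takes a weakly better state at some instant of a step, holding that state for the whole step loses no revenue and adds no jump. It is therefore enough to compare plans that are constant on steps, that is, binary sequences. Any limit point, as $j\to\infty$, of best sequences for the first $j$ steps is optimal. The pairs formed by a quality and an optimal sequence make a closed subset of $[0,1]\times\{0,1\}^{\mathbb N}$, so the lexicographically first optimal sequence is a Borel function of $\theta$.

(b) In these cases one state is better than the other at all times, by a margin bounded away from zero. An optimal plan cannot avoid that state on an unbounded interval, so it takes it at arbitrarily late times $T$. Taking it on all of $[0,T]$ adds no jump, and is a strict improvement unless the plan already does so.
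\end{proof}

\subsection{State variables}

The volume $N(t)$ and the quality $Q(t)$ follow the equations of \cite{peyronnet}, evaluated at the current rate and the current open set:
\begin{equation}\label{eq:dynamics}
\dot N=n_t\,N(1-N)-\lambda(e(t))\,N,\qquad \dot Q=n_t\,(1-N)\bigl(q(O_t)-Q\bigr),
\end{equation}
where $n_t:=\pi r(1-e(t))\,\mu(O_t)$, $N(0)\in(0,1)$ and $Q(0)\in[0,1]$. The inverse volume $y=1/N$ solves the linear equation
\begin{equation}\label{eq:inverse}
\dot y=n_t-\bigl(n_t-\lambda(e(t))\bigr)\,y .
\end{equation}
By Lemma~\ref{lem:response}~(b), a constant rate produces the trajectory of \cite{peyronnet} for every $s$.

\section{The construction: rotation}\label{sec:rotation}

\subsection{Who returns for the fallow}

Let $s>0$, $p\in(0,1)$ and $c\in[\tb(p),1]$. One cycle of the \emph{rotation} $(p,c)$ is a \emph{fallow} at rate $0$, of length
\[
L=\frac{s}{\kappa+(r-\omega)c},
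\]
followed by a \emph{harvest} at rate $1$, of length $Lp/(1-p)$. The mean rate is $p$. A \emph{block} is a finite run of consecutive cycles. Define
\[
O(p,c):=[0,\tb(p)]\cup[c,1].
\]
We use this notation for $p=0$ and $p=1$ as well.

\begin{theorem}[selection by rotation]\label{thm:rotation}
Fix $p$ and $c$ as above. For every $\theta\notin\{\tb(p),c\}$ there is a finite number $b_\theta$, independent of $s>0$, with the following property. Take any schedule containing a block of the rotation $(p,c)$, and any optimal plan of $\theta$. On all but at most $b_\theta$ fallows of the block, the plan is open throughout if $\theta\in O(p,c)$, and closed throughout otherwise.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:response}~(b) we may assume $\theta\ge\theta_0$. Being open rather than closed gains $g$ over a fallow and loses $h$ over a harvest, where
\[
g=\bigl(\kappa+(r-\omega)\theta\bigr)L>0,\qquad h=(\omega\theta-\kappa)\frac{Lp}{1-p}\ge0,\qquad g-h=\frac{r\theta\,(e_\theta-p)\,L}{1-p}.
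\]
The ratios $g/s$ and $h/s$ do not depend on $s$, and $g-s$ has the sign of $\theta-c$. An optimal plan that is open at some instant of a fallow is open throughout it, since filling the rest gains revenue and adds no jump. Each fallow is thus entirely open or entirely closed.

Suppose $\theta>c$. Opening a closed fallow gains $g>s$ and adds at most two jumps. Every fallow is therefore open.

Suppose $\theta<\tb(p)$, so that $h<g<s$. Take a maximal interval of the block on which the plan is closed, and which contains $j\ge1$ fallows. It meets at most $j+1$ harvests, so opening it raises revenue by at least $j(g-h)-h$. If it touches neither end of the block, opening it also saves $s>h$, which contradicts optimality. If it touches an end, opening it costs at most $s$, so $j\le(h+s)/(g-h)$. At most two such intervals touch an end, which bounds the number of closed fallows.

Suppose $\tb(p)<\theta<c$, so that $g<h$ and $g<s$. Take a maximal interval of the block on which the plan is open, and which contains $j\ge1$ fallows. It covers at least $j-1$ harvests, so closing it raises revenue by at least $(j-1)(h-g)-g$. If it touches neither end, closing it also saves $s>g$, a contradiction. If it touches an end, then $j\le1+(g+s)/(h-g)$. This bounds the number of open fallows.
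\end{proof}

When $s=0$, every publisher is open during a fallow, whatever its length. In that case we allow any $L>0$ and set $c=\tb(p)$, so that $O(p,c)=[0,1]$.

\begin{corollary}[quality under rotation]\label{cor:rotation}
Let $s\ge0$ and run the rotation $(p,c)$ forever. If $\pi r(1-p)\,\mu(O(p,c))>\lambda(p)$, then under every response $\liminf N(t)>0$ and $Q(t)\to q(O(p,c))$.
\end{corollary}

\begin{proof}
Almost every publisher has finitely many exceptional fallows. By dominated convergence, $\mu(O_t)$ and $q(O_t)$ tend along the fallows to their values at $O(p,c)$. During harvests $n_t=0$. The mean of $n_t-\lambda(e(t))$ over a cycle thus tends to a positive number, and \eqref{eq:inverse} shows that $1/N$ is bounded. Then $\int_0^Tn_t(1-N)\,dt=\int_0^T\lambda(e(t))\,dt+\ln\frac{N(T)}{N(0)}$ tends to infinity, and the equation for $Q$ gives the limit.
\end{proof}

\subsection{Interpretation}

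A rotation splits the publishers into three groups. Those below $\tb(p)$ tolerate the mean rate and stay open. Those above $c$ close for each harvest and return for each fallow. Those in between would like to return, but the fallow is too short to repay the round trip.

The share of time spent harvesting sets the lower cutoff, and the length of the fallow sets the upper one. With $c=1$ we recover the selection of the constant rate $p$. With $c=\tb(p)$ there is no dilution at all. If the excluded band has an average quality below $\Et$, the corpus ends up better than it would be without extraction.

\section{The lower bound: the price of exclusion}\label{sec:price}

A rotation of mean rate $p$ excludes nobody below $\tb(p)$, and these are the publishers the engine would most like to lose. We now prove that no schedule excludes them more cheaply.

\subsection{The inequality}

\begin{theorem}[price of exclusion]\label{thm:price}
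Let $s>0$. Take any schedule, and $J$ distinct qualities in $[\theta_0,1]$ with optimal plans. Let $z(t)$ be the highest tolerance among those of them that are closed at time $t$, with $z(t)=0$ if all are open. For every nondecreasing $\varphi:[0,1]\to\mathbb R_+$ and every bounded time interval $I$,
\begin{equation}\label{eq:price}
\int_I\bigl(e(t)-z(t)\bigr)\,\varphi(z(t))\,dt\;\ge\;-\frac{J\,s\,\varphi(1)}{r\theta_0}.
\end{equation}
\end{theorem}

\begin{proof}
We may take $I$ closed on the left and open on the right. Order the qualities as $\theta_1<\dots<\theta_J$, with plans $\chi_j$ and tolerances $z_1>\dots>z_J$. Put $U_0=0$ and $U_j=\max(U_{j-1},\chi_j)$. Then $z(t)=z_j$ exactly when $U_j(t)-U_{j-1}(t)=1$.

Let $V(\chi)$ count the jumps of $\chi$ in the interior of $I$. For any two plans,
\begin{equation}\label{eq:submodular}
V(\min(\chi,\chi'))+V(\max(\chi,\chi'))\le V(\chi)+V(\chi').
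\end{equation}
Indeed, at an instant where only one plan jumps, exactly one of the minimum and the maximum jumps. At an instant where both jump, the left side counts at most two.

Publisher $j$ could replace $\chi_j$ by $\min(\chi_j,U_{j-1})$ on $I$. This opens it exactly where $U_j-U_{j-1}=1$, and creates at most two jumps at the ends of $I$. The change is not profitable, so by \eqref{eq:advantage} and \eqref{eq:submodular},
\begin{align*}
r\theta_j\int_I(e-z_j)(U_j-U_{j-1})\,dt
&\ge\frac s2\Bigl[V(\chi_j)-V(\min(\chi_j,U_{j-1}))-2\Bigr]\\
&\ge\frac s2\Bigl[V(U_j)-V(U_{j-1})-2\Bigr].
\end{align*}
Let $w_j=s\,\varphi(z_j)/(2r\theta_j)$ and $w_{J+1}=0$. These weights are nonincreasing in $j$, because $z_j$ decreases and $\theta_j$ increases. Multiply the $j$-th inequality by $\varphi(z_j)/(r\theta_j)$, add, and sum by parts:
\[
\int_I(e-z)\,\varphi(z)\,U_J\,dt\;\ge\;\sum_{j=1}^J(w_j-w_{j+1})\,V(U_j)-2\sum_{j=1}^Jw_j\;\ge\;-\frac{J\,s\,\varphi(1)}{r\theta_0}.
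\]
Where $U_J=0$, the integrand of \eqref{eq:price} is $e\,\varphi(0)\ge0$.
\end{proof}

\subsection{Interpretation}

The right side of \eqref{eq:price} does not grow with $I$. With $\varphi=1$, the theorem says that the long-run mean of $e$ is at least that of $z$. With a step function, it says the same on the times when $z$ exceeds any given level.

This is stronger than asking each publisher to find its own closures worthwhile. A burst of extraction that drives out a tolerant publisher is more than enough for a less tolerant one. The engine might hope to use the excess to keep the second publisher out during quieter times. Theorem~\ref{thm:price} shows that this saves nothing overall. The reason is that more tolerant publishers also have a higher switching cost per unit of quality.

\section{The critical regime under schedules}\label{sec:critical}

\subsection{The frontier}

Put $\nu(O)=\mu(O)\,q(O)$. The dynamics \eqref{eq:dynamics} depend on the agents only through the \emph{flow}
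\[
v_t=\bigl(e(t),\ (1-e(t))\,\mu(O_t),\ (1-e(t))\,\nu(O_t)\bigr).
\]
Its coordinates measure extraction, renewal, and renewal weighted by quality. For $p\in[0,1]$ and $c\in[\tb(p),1]$, let
\[
v(p,c)=\bigl(p,\ (1-p)\,\mu(O(p,c)),\ (1-p)\,\nu(O(p,c))\bigr).
\]
Let $\K\subset\mathbb R^3$ be the convex hull of these points. It is compact, and it does not depend on $s$. Let $\K^-$ be the closed convex set obtained from $\K$ by allowing any decrease of the third coordinate.

\begin{theorem}[rotations span the frontier]\label{thm:frontier}
\leavevmode
\begin{itemize}
\item[(a)] For every $s\ge0$, schedule and response, the mean flow over any time interval of length $T$ lies within Euclidean distance $6\sqrt{s/(r\theta_0T)}$ of $\K^-$.
\item[(b)] For every $v\in\K$ and $\eta>0$ there is $M>0$ such that, for every $s>0$, some schedule of period $Ms$ made of blocks of rotations has a mean flow within $\eta$ of $v$ over each period $[jMs,(j+1)Ms]$, under every response.
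\end{itemize}
\end{theorem}

\begin{proof}
We use the following fact twice. Changing $O$ by a set of mass $D$ changes $\mu(O)$ by at most $D$ and $\nu(O)$ by at most $2D$. To see this, add or remove the mass continuously and note that $d\nu=(2q\theta-q^2)\,dF$ when the mass $dF$ has quality $\theta$.

(a) If $s=0$, then $v_t=v(e(t),1)\in\K$ at all times. Let $s>0$. Fix a unit vector $\xi=(\alpha,\beta,\gamma)$ with $\gamma\ge0$, and let $H=\max_{v\in\K}\xi\cdot v$. By separation, it is enough to bound the mean of $\xi\cdot v_t$ by $H+6\sqrt{s/(r\theta_0T)}$.

We first identify the best open set when the lowest publishers cannot be excluded. Define
\[
\Gamma(p)=\sup\bigl\{\beta\mu(O)+\gamma\nu(O):\ O\supset[0,\tb(p))\bigr\}.
\]
This function is nondecreasing in $p$. Given such an $O$, choose $c$ so that $O'=O(p,c)$ has $\mu(O')=\mu(O)$. Up to null sets, $O\setminus O'$ lies below $c$ and $O'\setminus O$ lies above $c$. These two sets have the same $\mu$, so $F(O')\le F(O)$ and $\nu(O')\ge\nu(O)$. The supremum is thus attained at some $O(p,c)$, and
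\[
H=\max_{p\in[0,1]}\bigl[\alpha p+(1-p)\,\Gamma(p)\bigr].
\]
In particular $H\ge\alpha$. The function $\varphi=\max(\Gamma-\alpha,0)$ is nondecreasing, is at most $3$, and satisfies
\begin{equation}\label{eq:support}
\alpha+(1-p)\,\varphi(p)\le H\qquad\text{for all }p\in[0,1].
\end{equation}

We then reduce the continuum of publishers to a finite sample. Draw $J\ge0$ qualities independently from $f$. Define $z(t)$ as in Theorem~\ref{thm:price} from those that fall in $[\theta_0,1]$; the others are always open. Then $\tb(z(t))$ is the lowest sampled quality closed at time $t$, or $1$ if there is none. Let $D(t)$ be the mass of all closed publishers below $\tb(z(t))$. If $D(t)>x$, the sample misses the lowest part of mass $x$ of the closed set, an event of probability $(1-x)^J$. Hence the expectation of $D(t)$ is at most $1/(J+1)$, for every $t$.

Adding these publishers to $O_t$ gives a set allowed in the definition of $\Gamma(z(t))$. Therefore, using \eqref{eq:support} at $p=z(t)$,
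\begin{align*}
\xi\cdot v_t&=\alpha+(1-e)\bigl[\beta\mu(O_t)+\gamma\nu(O_t)-\alpha\bigr]\\
&\le\alpha+(1-e)\,\varphi(z)+3D\;\le\;H-(e-z)\,\varphi(z)+3D .
\end{align*}
Average over the time interval, apply Theorem~\ref{thm:price}, and take the expectation over the sample. The mean of $\xi\cdot v_t$ is at most
\[
H+\frac{3Js}{r\theta_0T}+\frac{3}{J+1}.
\]
The choice $J=\lfloor\sqrt{r\theta_0T/s}\rfloor$ gives the bound.

(b) Write $v=\sum_iw_i\,v(p_i,c_i)$, a finite convex combination with positive weights. By continuity we may assume $0<p_i<1$, at the price of an arbitrarily small error. Let $s\ell_i$ be the cycle length of the rotation $(p_i,c_i)$, so that $\ell_i$ does not depend on $s$. For a large $m$, build one period from a block of $m_i=\lceil mw_i/\ell_i\rceil$ cycles of each rotation. The time shares of the blocks tend to the $w_i$ as $m\to\infty$.

During harvests, $v_t=(1,0,0)$. By Theorem~\ref{thm:rotation}, the mass of the symmetric difference between $O_t$ and $O(p_i,c_i)$, averaged over the fallows of block $i$, is at most $\int\min(1,b_\theta/m_i)f(\theta)\,d\theta$. This tends to $0$, and it depends neither on $s$ nor on the response. The mean flow of block $i$ thus tends to $v(p_i,c_i)$ uniformly, and a large enough $m$ proves the claim.
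\end{proof}

The error in part (a) does not involve $f$, and the bound holds on every time window. It therefore constrains transitions as well as the long run.

\subsection{The surviving corpus}

We call $(p,N,Q)$, with $N>0$, an \emph{attainable steady state} if for every $\eta>0$ there are a cost $s\ge0$, a schedule and a response such that
\begin{equation}\label{eq:attainable}
\limsup_{t\to\infty}\Bigl(\Bigl|\frac1t\int_0^te-p\Bigr|+|N(t)-N|+|Q(t)-Q|\Bigr)\le\eta .
\end{equation}
The cost may depend on $\eta$ because the cycles of a rotation have length proportional to $s$. The volume is steady only in the limit of short cycles.

\begin{lemma}[averaging]\label{lem:averaging}
Let $\dot y=u(t)-w(t)\,y$ with $|u|,|w|\le R$. Suppose that for all large $j$ the means of $u$ and $w$ over $[jT,(j+1)T]$ are within $\eta$ of $\bar u$ and $\bar w>0$. If $\eta+T$ is small enough, then $\limsup|y(t)-\bar u/\bar w|=O(\eta+T)$. The constants depend only on $R$, $\bar u$ and $\bar w$.
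\end{lemma}

\begin{proof}
Let $x_j=y(jT)-\bar u/\bar w$. By Gronwall's inequality, $y$ varies by $O(T(1+|x_j|))$ on the $j$-th interval. Integrating the equation gives $x_{j+1}=(1-\bar wT)\,x_j+O\bigl(T(\eta+T)(1+|x_j|)\bigr)$. For small $\eta+T$ we get $|x_{j+1}|\le(1-\bar wT/2)\,|x_j|+O(T(\eta+T))$, and we iterate.
\end{proof}

\begin{theorem}[steady-state frontier]\label{thm:steady}
Every attainable steady state has $N<1$. For $p\in[0,1]$ and $N\in(0,1)$, let $B=\lambda(p)/\bigl(\pi r(1-N)\bigr)$.
\begin{itemize}
\item[(a)] If $(p,N,Q)$ is attainable, then $(p,B,QB)\in\K^-$.
\item[(b)] If $(p,B,QB)\in\K$, then $(p,N,Q)$ is attainable. Given $\eta>0$, for every small enough $s>0$ a periodic schedule satisfies \eqref{eq:attainable} under every response and from every initial state.
\end{itemize}
Hence the mean rate $p$ and the volume $N$ are attainable together if and only if $\K$ contains a point $(p,B,A)$, and the best quality attainable with them is
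\[
\max\bigl\{A/B:\ (p,B,A)\in\K\bigr\}.
\]
\end{theorem}

\begin{proof}
(a) Take $\eta<N/2$ and a trajectory satisfying \eqref{eq:attainable}. By Theorem~\ref{thm:frontier}~(a), the mean flows over $[0,T]$ have a limit point $(p',B',A')\in\K^-$ as $T\to\infty$, and $|p'-p|\le\eta$. The functions $\ln N(t)$ and $Q(t)$ are bounded, so their derivatives have long-run mean zero. By \eqref{eq:dynamics},
\[
\pi rB'(1-N)=\lambda(p)+O(\eta),\qquad(1-N)(A'-QB')=O(\eta),
\]
with constants that do not depend on $s$ or on the schedule. Let $\eta\to0$. Since $\lambda(p)>0$, the first relation forces $N<1$ and $B'\to B$. The second gives $A'\to QB$, and $\K^-$ is closed.

(b) Take the schedule of Theorem~\ref{thm:frontier}~(b) for $v=(p,B,QB)$, with accuracy $\eta'$ and period $T=Ms$. Apply Lemma~\ref{lem:averaging} to \eqref{eq:inverse}, with $\bar u=\pi rB$ and $\bar w=\pi rB-\lambda(p)=\pi rBN$. The volume is eventually within $O(\eta'+T)$ of $N$. Apply the lemma again to the equation for $Q(t)$, where $w(t)=n_t(1-N(t))$ and $u(t)=w(t)\,q(O_t)$, with $\bar w=\lambda(p)$ and $\bar u=\lambda(p)\,Q$. The quality is eventually within $O(\eta'+T)$ of $Q$. It remains to choose $\eta'$ small, and then $s$ small.
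\end{proof}

The maximizer lies on the boundary of $\K$, so by Carath\'eodory's theorem it combines at most three points $v(p,c)$. The search over all schedules and all responses has become a finite-dimensional problem.

\subsection{The threshold and dilution}

If nobody ever closed, the steady volume at rate $p$ would be
\[
N^\circ(p):=1-\frac{\lambda(p)}{n(0)(1-p)},\qquad\text{which vanishes at}\qquad e^\dagger:=\frac{n(0)-\lambda(0)}{n(0)+\delta}.
\]
This is the erosion threshold for schedules, whatever the switching cost.

\begin{proposition}[threshold for schedules]\label{prop:threshold}
Let $s\ge0$.
\begin{itemize}
\item[(a)] If the mean rate exceeds $e^\dagger$, the volume tends to $0$ exponentially.
\item[(b)] For every $p\in(0,e^\dagger)$, a periodic schedule of mean rate $p$ gives $\liminf N(t)>0$ and $Q(t)\to\Et$.
\item[(c)] $e^*\le e^\dagger$, with strict inequality if and only if $\eout<e^*$.
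\end{itemize}
\end{proposition}

\begin{proof}
(a) Since $n_t\le n(0)(1-e)$, we have $\dot N/N\le(n(0)+\delta)(e^\dagger-e)$.

(b) Apply Corollary~\ref{cor:rotation} with $c=\tb(p)$.

(c) For $e<1$ we have $n(e)\le n(0)(1-e)$, strictly if and only if $e>\eout$. Evaluate this at $e^*$.
\end{proof}

The threshold $e^\dagger$ involves neither $\omega$ nor $\kappa$: outside options do not limit the sustainable mean rate. They do limit quality. Let $q_{\max}:=\max_{c\in[\theta_0,1]}q([0,\theta_0]\cup[c,1])$.

\begin{proposition}[when dilution reverses]\label{prop:dilution}
\leavevmode
\begin{itemize}
\item[(a)] For every $s\ge0$, schedule and response, $\limsup\,(Q(t)-q_{\max})\,N(t)\le0$. If $s=0$, the same holds with $\Et$ in place of $q_{\max}$.
\item[(b)] If $\kappa/\omega\ge\Et$, then $q_{\max}=\Et$, and no attainable steady state has $Q>\Et$.
\item[(c)] If $\kappa/\omega<\Et$, then for every $p\in(0,e^\dagger)$ some attainable steady state of mean rate $p$ has $Q>\Et$.
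\end{itemize}
\end{proposition}

\begin{proof}
(a) Every $O_t$ contains $[0,\theta_0)$, so the comparison of $O$ with $O'$ in the proof of Theorem~\ref{thm:frontier} gives $q(O_t)\le q_{\max}$. By \eqref{eq:dynamics}, $X=(Q-q_{\max})N$ satisfies
\[
\dot X=n_tN(1-N)\bigl(q(O_t)-q_{\max}\bigr)-\lambda(e)X\le-\lambda(e)X .
\]
Since $\lambda(e)\ge\lambda(0)>0$, we get $\limsup X\le0$. If $s=0$, use $q(O_t)\le\Et$ instead.

(b) Removing qualities above $\Et$ cannot raise the average. The last claim follows from (a).

(c) Choose $p'\in(p,1)$ with $\tb(p')<\Et$, and $c\in(\tb(p'),\Et)$. Then $q(O(p',c))>\Et$. The point
\[
(p,B,A)=\frac p{p'}\,v(p',c)+\Bigl(1-\frac p{p'}\Bigr)\,v(0,1)
\]
lies in $\K$ and has $A/B>\Et$. As $c$ decreases to $\tb(p')$, $\pi rB$ tends to $n(0)(1-p)>\lambda(p)$. For $c$ close enough to $\tb(p')$, Theorem~\ref{thm:steady}~(b) applies with $N=1-\lambda(p)/(\pi rB)$.
\end{proof}

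The cases $s=0$ and $s>0$ are really different. Without a switching cost, a schedule can at best cancel dilution. With any positive cost, however small, it can select for quality as soon as some below-average publishers are willing to close.

\subsection{Welfare}

For $\rho\ge0$, consider the objective
\[
P_\rho=\limsup_{T\to\infty}\frac1T\int_0^T\bigl(\rho+e(t)\bigr)\,Q(t)\,N(t)\,dt .
\]
The users' surplus of \cite{peyronnet} is $U=[ae+b(1-e)]\,QN$, with $a>b\ge0$. Its long-run average is $(a-b)P_\rho$ for $\rho=b/(a-b)$, under any schedule. At a constant rate $P_\rho=(\rho+e)\,\Phi(e)$, which is also the form of the engine's payoff and of social welfare in that paper. Let
\[
p_\rho:=\max\Bigl\{0,\ 1-\sqrt{(1+\rho)(1-e^\dagger)}\Bigr\}.
\]
The next theorem covers all trajectories, steady or not.

\begin{theorem}[optimal schedules]\label{thm:welfare}
\leavevmode
\begin{itemize}
\item[(a)] For every $s\ge0$, schedule and response, $P_\rho\le q_{\max}\,(\rho+p_\rho)\,N^\circ(p_\rho)$.
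\item[(b)] If $s=0$, the supremum of $P_\rho$ over schedules is $P^*_\rho:=\Et\,(\rho+p_\rho)\,N^\circ(p_\rho)$. If $\kappa/\omega\ge\Et$, the supremum is at most $P^*_\rho$ for every $s$ and tends to it as $s\to0$.
\item[(c)] A constant rate achieves $P^*_\rho$ if and only if $p_\rho\le\eout$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $k(x)=n(0)(1-x)+\delta$ and $\psi(x)=\bigl(n(0)(1-x)-\lambda(0)\bigr)/k(x)$. The function $\psi$ is the inverse of $N^\circ$. From $n_t\le n(0)(1-e)$ we get $\dot N\le N\,k(N)\,(\psi(N)-e)$, that is,
\[
(\rho+e)\,N\le\bigl(\rho+\psi(N)\bigr)\,N-\frac{\dot N}{k(N)}.
\]
The last term is the derivative of a bounded function of $N$, so its long-run mean is zero. Comparison with the trajectory at rate $0$ gives $\limsup N(t)\le N^\circ(0)$. With Proposition~\ref{prop:dilution}~(a),
\[
P_\rho\le q_{\max}\max_{p\in[0,e^\dagger]}(\rho+p)\,N^\circ(p).
\]
In the variable $x=1-p$, the function to maximize is a positive multiple of $(1+\rho-x)\bigl(1-(1-e^\dagger)/x\bigr)$. It is strictly concave, with critical point $x=\sqrt{(1+\rho)(1-e^\dagger)}$. Its unique maximizer on the interval is therefore $p=p_\rho$.

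(b) In both cases the argument of (a) applies with $\Et$ in place of $q_{\max}$. If $p_\rho=0$, the constant rate $0$ achieves the bound. Otherwise take the rotation $(p_\rho,\tb(p_\rho))$, and let $s\to0$, or $L\to0$ when $s=0$. The argument of Theorem~\ref{thm:steady}~(b) shows that it approaches the steady state $(p_\rho,N^\circ(p_\rho),\Et)$.

(c) On $[0,e^\dagger)$ we have $\Phi(e)\le\Et\,N^\circ(e)$, with equality if and only if $e\le\eout$. Beyond, $\Phi=0$. The claim follows because the maximizer $p_\rho$ is unique.
\end{proof}

For $s=0$ and these objectives, restricting to constant rates is thus harmless exactly when $p_\rho\le\eout$. Otherwise a rotation does strictly better. Its mean rate $p_\rho$ does not depend on $\omega$ or $\kappa$, and nothing keeps it below $e^*$.

\begin{remark}[scope of the welfare result]\label{rem:scope}
The engine's instantaneous payoff in \cite{peyronnet} is $u=e\,\bar Q(e)\,N$. It uses the quality of the open publishers in place of $Q(t)$. The two versions agree in the long run at constant rates but not under schedules, and Theorem~\ref{thm:welfare} does not optimize $u$. Also, when $s>0$ and $\kappa/\omega<\Et$, we identify the best steady states in the limit $s\to0$, but we do not exclude that slow cycles of the volume give a higher $P_\rho$.
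\end{remark}

\subsection{The largest possible gap}

Extraction, volume and quality all lie in $[0,1]$. We now show that a rotation can bring all three close to $1$ in an instance where constant rates achieve almost nothing.

\begin{theorem}[extreme example]\label{thm:example}
For every $\varepsilon\in(0,1/4)$ there is an instance of the model, satisfying regularity, with the following properties.
\begin{itemize}
\item[(a)] $e^*<\varepsilon$ and $\Et<\varepsilon$. Hence $\Phi(e)\le\bar Q(e)<\varepsilon$ at every constant rate, including $0$.
\item[(b)] For $s=0$, a rotation of mean rate $1-\varepsilon$ gives $\liminf N(t)>1-\varepsilon$ and $Q(t)\to\Et$.
\item[(c)] For every small enough $s>0$, a rotation of mean rate $1-\varepsilon$ gives $\liminf N(t)>1-\varepsilon$ and $\lim Q(t)>1-\varepsilon$, under every response.
\end{itemize}
\end{theorem}

\begin{proof}
Let $w=\varepsilon/2$, $p=1-\varepsilon$, $r=1$, $\omega=1-w$, $\lambda(0)=\delta=1/4$ and $\pi=2/\varepsilon^3$. Define $c$ by $\exp(2-2/c)=1-w$. Since $-\ln(1-w)\le2w$, we have $c\ge1-w$. On $[c,1]$, take the density with
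\[
F([0,\theta])=\exp(2-2/\theta).
\]
This interval has mass $w$, and $\mu([c,1])\ge wc>\varepsilon/4$. Extend $f$ continuously and positively to $[0,c]$, with mass $1-w$ so concentrated near $0$ that $\mu([0,c])<\varepsilon^3/8$. Finally choose $\kappa\in(0,\omega)$ so small that
\[
e_c=w+\kappa/c<\varepsilon\qquad\text{and}\qquad F([0,\tb(p)])<w^2 .
\]
This is possible because $\tb(p)=\kappa/(\omega-\varepsilon)$ for small $\kappa$. In particular $\tb(p)<c$. Also $n(0)>\pi\varepsilon/4>\lambda(0)$.

(a) We have $\Et<w+\varepsilon^3/8<\varepsilon$. Moreover $n(e_c)\le\pi\,\mu([0,c])<\lambda(0)$, so $e^*<e_c<\varepsilon$.

We next check regularity. On $[0,e^*]$ we have $\tb(e)\ge c$ and $1/\tb(e)=1+(e-\eout)_+/\kappa$, so
\[
\Phi(e)=\bar Q(e)-\frac{\lambda(e)}{\pi(1-e)\,F([0,\tb(e)])}=\bar Q(e)-\frac{\lambda(e)}{\pi(1-e)}\,\exp\Bigl(\frac{2(e-\eout)_+}{\kappa}\Bigr).
\]
The subtracted term is a product of positive, nondecreasing, convex functions, hence convex. The function $\bar Q$ is constant up to $\eout$. Beyond it, $\tb'=-\tb^2/\kappa$ and
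\[
\bar Q'=-\frac2\kappa\,(\tb-\bar Q)<0,\qquad\bar Q''=-\frac{2}{\kappa^2}\bigl[2(\tb-\bar Q)-\tb^2\bigr]<0,
\]
because $\tb-\bar Q\ge c-\Et>1/2$. So $\Phi$ is concave, and differentiable except at $\eout$, where its slope drops.

(b) and (c) Any open set $O\supset[c,1]$ satisfies
\[
\frac{\lambda(p)}{\pi(1-p)\,\mu(O)}<\frac{1/2}{(2/\varepsilon^3)\cdot\varepsilon\cdot(\varepsilon/4)}=\varepsilon .
\]
For $s=0$, use a rotation with short fallows, whose open set is $[0,1]$. For $s>0$, use the rotation $(p,c)$, whose open set has
\[
q(O(p,c))\ge\frac{wc}{w+w^2}\ge\frac{1-w}{1+w}>1-\varepsilon .
\]
In both cases Corollary~\ref{cor:rotation} gives the limit of $Q(t)$. The argument of Theorem~\ref{thm:steady}~(b) gives the bound on the volume once the cycles are short enough.
\end{proof}

\begin{corollary}[the planner crosses the threshold]\label{cor:planner}
Take this instance with $s=0$ and $b=0$, and let welfare be the upper long-run average of $U+u$, with both payoffs as in \cite{peyronnet}. Every constant rate, and every schedule of mean rate at most $e^*$, yields at most $(1+a)\,\varepsilon\,\Et$. A schedule of mean rate $1-\varepsilon$ yields at least $a(1-\varepsilon)^2\,\Et$.
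\end{corollary}

\begin{proof}
Constant rates above $e^*$ yield zero. For a mean rate at most $e^*<\varepsilon$, use $u\le e\,\Et$, and bound $U=aeQN$ by Proposition~\ref{prop:dilution}~(a). The lower bound follows from Theorem~\ref{thm:example}~(b) and $u\ge0$.
\end{proof}

Staying below the erosion threshold can therefore cost the planner an arbitrarily large factor. This uses no switching cost and no change to the payoffs.

\section{Rotation as a survival mechanism}\label{sec:mechanism}

Among the seven mechanisms of \cite{peyronnet}, the two that an engine can apply alone work by lowering $e$. Rotation also needs only the engine, and it leaves the mean rate unchanged.

\paragraph{What it repairs.} Take $p\in(\eout,e^*)$. As $s\to0$, the rotation $(p,\tb(p))$ gives volume $N^\circ(p)$ and quality $\Et$, both strictly above their values at the constant rate $p$. No publisher loses on average, since each can still stay always open or always closed.

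\paragraph{What it does not repair.} Depreciation is linear in $e$, so its mean is $\lambda(p)$ under every schedule of mean rate $p$. The direct loss of revenue also remains, and together they fix $e^\dagger$. Rotation acts only on the part of erosion that comes from opting out.

\paragraph{What it requires.} The engine must be able to commit. Content must remain in the corpus when its publisher closes, as it does in \eqref{eq:dynamics}. Selection for quality also relies on a switching cost that is the same for all publishers, like $\kappa$. We have not considered competing engines, which would have to agree on the timing of the fallows.

\section{Conclusion}\label{sec:conclusion}

The results of \cite{peyronnet} on dilution, on the erosion threshold and on the social optimum do not extend to schedules, even approximately. For an engine that commits and publishers that are patient, we have identified what replaces them. The sustainable mean rate is limited by $e^\dagger$. With a positive switching cost, quality can exceed its no-extraction level exactly when $\kappa/\omega<\Et$. As the cost tends to zero, mixtures of three rotations approach every point of the steady-state frontier, and the price of exclusion shows that no schedule goes beyond it.

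\appendix
\section{Numerical instantiations}\label{sec:appendix}

Both instances below use the uniform density, $r=1$, $\omega=0.6$, $\lambda(0)=0.05$ and $\delta=0.1$.

\paragraph{Constant rates are optimal.} The appendix of \cite{peyronnet} takes $\kappa=0.3$ and $\pi=1.2$. Then $\kappa/\omega=\Et=1/2$, $e^\dagger=11/14$, and $p_\rho\le p_0\approx0.537<\eout=0.7$. By Theorem~\ref{thm:welfare}, a constant rate maximizes $P_\rho$ over all schedules, for every $\rho$ and every $s$.

\paragraph{Extraction raises the value of the commons.} Now take $\kappa=0.02$ and $\pi=12$. Then $\eout=0.42$, $e^*\in(0.50,0.51)$ and $e^\dagger\approx0.975$. At $p=0.8$ we have $\tb(p)=0.05$. The rotation $(0.8,0.7)$ has fallows of length $s/0.3$, and its open set has $F=0.35$ and $\mu=0.25625$. Table~\ref{tab:numbers} gives the steady states as $s\to0$. The constant rate $0.8$ destroys the corpus, while a rotation with the same mean makes it more valuable than it is without extraction.

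\begin{table}[h]
\centering
\small
\begin{tabular}{lcccc}
\toprule
Schedule & Mean rate & Volume & Quality & Value $NQ$\\
\midrule
No extraction & $0$ & $0.992$ & $0.500$ & $0.496$\\
Constant rate & $0.8$ & $0$ & -- & $0$\\
Rotation, $c=0.05$ & $0.8$ & $0.892$ & $0.500$ & $0.446$\\
Rotation, $c=0.7$ & $0.8$ & $0.789$ & $0.732$ & $0.577$\\
\bottomrule
\end{tabular}
\caption{Steady states for $\kappa=0.02$ and $\pi=12$.}\label{tab:numbers}
\end{table}

\begin{thebibliography}{99}
\small
\bibitem{chambolle} A.~Chambolle and J.~Darbon. On total variation minimization and surface evolution using parametric maximum flows. \emph{International Journal of Computer Vision}, 84, 2009.
\bibitem{clark} C.~W. Clark. \emph{Mathematical Bioeconomics: The Optimal Management of Renewable Resources}. Wiley, 1976.
\bibitem{conlisk} J.~Conlisk, E.~Gerstner and J.~Sobel. Cyclic pricing by a durable goods monopolist. \emph{Quarterly Journal of Economics}, 99, 1984.
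\bibitem{dekel} S.~Dekel, O.~Madmon, M.~Tennenholtz and O.~Kurland. Learning dynamics of strategic publishers in generative AI ecosystems. arXiv:2607.25514, 2026.
\bibitem{dixit} A.~Dixit. Entry and exit decisions under uncertainty. \emph{Journal of Political Economy}, 97, 1989.
\bibitem{erdlenbruch} K.~Erdlenbruch, A.~Jean-Marie, M.~Moreaux and M.~Tidball. Optimality of impulse harvesting policies. \emph{Economic Theory}, 52, 2013.
\bibitem{lewis} T.~R. Lewis and R.~Schmalensee. Non-convexity and optimal harvesting strategies for renewable resources. \emph{Canadian Journal of Economics}, 12, 1979.
\bibitem{mobius} M.~Mobius, L.~Braghieri, S.~Eichmeyer et al. Paying for information, not for clicks: a block-level publisher content marketplace for AI answers. arXiv:2610.30324, 2026.
\bibitem{nichols} A.~L. Nichols and R.~J. Zeckhauser. Targeting transfers through restrictions on recipients. \emph{American Economic Review}, 72, 1982.
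\bibitem{peyronnet} S.~Peyronnet. When search eats the web: a model of corpus erosion under generative extraction. arXiv:2608.15896, 2026.
\bibitem{salop} S.~Salop. The noisy monopolist: imperfect information, price dispersion and price discrimination. \emph{Review of Economic Studies}, 44, 1977.
\bibitem{sanders} J.~A. Sanders, F.~Verhulst and J.~Murdock. \emph{Averaging Methods in Nonlinear Dynamical Systems}. Springer, second edition, 2007.
\bibitem{spence} M.~Spence and D.~Starrett. Most rapid approach paths in accumulation problems. \emph{International Economic Review}, 16, 1975.
\end{thebibliography}

\end{document}
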